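# Estimation and inference in functional single-index models: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Theorem 1 of Ma (2016) states that a spline estimator of the slope functions in a functional single-index model, based on $J$ basis functions, converges uniformly at the rate $(J\log n/n)^{1/2}$ and is asymptotically normal with a specified variance. We show that the theorem is false as stated. For uniformly bounded and uniformly Lipschitz predictors with nondegenerate errors, no estimator satisfies both conclusions. We then give a short proof of a corrected theorem for the least-squares estimator localized near the true slope. The rate is multiplied by a measure of ill-posedness, and the variance is computed on the tangent space of the unit sphere. The correction needs additional smoothness, design, moment and growth conditions, and a positive derivative for the slope constrained to be monotone. Under the same conditions we obtain simultaneous confidence bands.

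**Keywords** Single-index models · Functional data analysis · B-splines · Ill-posed problems · Confidence bands

## 1 Introduction

Let $Y$ be a scalar response and let $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$ be a vector of random functions on $[0,1]$. The functional single-index model is

$$Y=g(U)+\varepsilon,\qquad U=\int_0^1\beta(t)^{\mathrm T}\mathbf X(t)\,dt,\qquad E(\varepsilon\mid\mathbf X)=0,\tag{1}$$

where the link $g$ and the slope $\beta=(\beta_1,\dots,\beta_p)^{\mathrm T}$ are unknown.

Even with a known link, recovering $\beta$ is an ill-posed problem, and the attainable rates depend on the covariance of $\mathbf X$ (Hall and Horowitz 2007). For known links, Shang and Cheng (2015) obtained a linear representation and pointwise limits for a penalized estimator. Cui and Zhou (2022) constructed simultaneous bands in the linear model by Gaussian approximation over convex sets. Chen et al. (2011) treated an unknown link by kernel smoothing.

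Ma (2016) estimated both $g$ and $\beta$ by splines. The main result, Theorem 1 there, asserts a uniform rate for the slope that does not involve the covariance of $\mathbf X$, together with pointwise asymptotic normality.

That theorem cannot be proved at its stated strength, because its two conclusions contradict each other (Proposition 1). In this paper we prove a corrected version under the additional Conditions (A2)–(A4) below. They require at least three derivatives and restrict the spline dimensions in terms of the ill-posedness. Section 4 gives a model that satisfies these conditions and the original tuning conditions, and in which each of the two original conclusions fails.

The proof has two steps. We absorb into the link the part of a perturbed index that is a function of $U$, after which one comparison of sums of squares gives a preliminary rate. One directional derivative then gives a linear representation, from which the uniform rate, normality and the bands all follow. Unlike the argument in Ma (2016), this needs no derivatives of profiled spline coefficients, no maximum-norm bound on an inverse Hessian and no strong approximation.

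Several ingredients are borrowed. Differentiating along a least favorable path is a standard device (Shen 1997). Its closest use is by Kuchibhotla and Patra (2020), who treat a finite-dimensional index with the same parametrization of the sphere. The sieve measure of ill-posedness comes from Blundell et al. (2007), and our rate has the form found by Chen and Christensen (2018) in instrumental regression. The exponential inequality in Lemma 2 is that of Bercu and Touati (2008). For the bands we combine the convex-set approach with the anti-concentration method of Chernozhukov et al. (2014).

Section 2 describes the model and its identification. Section 3 defines the estimator and states the results. Section 4 contains the example, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Model identifiability

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be independent copies of $(Y,\mathbf X)$. The curve $\mathbf X_i$ is recorded at fixed points $0=t_{i1}<\dots<t_{i,m_i+1}=1$, and $m=\min_i m_i$. The index $U$ takes values in a compact interval $\mathcal I$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]^p$. The letters $c,C$ denote positive constants not depending on $n$, and $x_n\ll y_n$ means $x_n/y_n\to0$.

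**(A1)** $\|\beta\|=1$, and $g,\beta_1,\dots,\beta_p$ are $\alpha$ times continuously differentiable for an integer $\alpha\ge2$. The paths of $\mathbf X$ are bounded and Lipschitz, with nonrandom constants. Moreover, $t_{i,j+1}-t_{ij}\le C/m$ and $c\le E(\varepsilon^2\mid\mathbf X)\le C$.

This is the setting of Ma (2016), with nondegenerate errors and with the uniform path bounds used in the proofs there. Condition (C1) of that paper also gives unit variance to every coefficient of $X_k$ in an orthonormal basis. This is impossible when $E\|\mathbf X\|^2<\infty$, so we omit it. Section 4 shows that keeping it, with random path bounds, does not rescue the theorem.

We use splines of order $q\ge\alpha$ with simple interior knots and bounded mesh ratio. Let $\mathcal G$ be such a space on $\mathcal I$, of dimension $K$, with its two end polynomials continued outside $\mathcal I$. Let $\mathcal S$ consist of the $p$-tuples of splines from a $J$-dimensional space on $[0,1]$. In Ma (2016), $K=J_{n,1}$ and $J=J_{n,2}$.

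Define

$$\mu(u)=E(\mathbf X\mid U=u),\qquad \widetilde{\mathbf X}=\mathbf X-\mu(U),\qquad \Psi(v)=g'(U)\langle\widetilde{\mathbf X},v\rangle,$$

and let $\langle v,v'\rangle_H=E\{\Psi(v)\Psi(v')\}$, with seminorm $\|\cdot\|_H$. Since $\Psi(\beta)=0$, there is no information in the direction $\beta$. We therefore work on $\mathcal S_0=\{v\in\mathcal S:\langle v,\beta\rangle=0\}$ and measure ill-posedness by

$$\tau=\tau_n=\sup_{0\ne v\in\mathcal S_0}\|v\|/\|v\|_H.\tag{2}$$

**(A2)** $\tau<\infty$, and $E\langle\widetilde{\mathbf X},v\rangle^2\le C\|v\|_H^2$ for $v\in\mathcal S_0$.

The first requirement is local identification within the spline space. The second holds if $|g'|$ is bounded away from zero. It also holds if $\widetilde{\mathbf X}$ is independent of $U$ and $Eg'(U)^2>0$, so nonmonotone links are allowed.

## 3 Estimation

For $b\in\mathcal S$ with B-spline coefficient vector $\delta$, let $|b|_\infty$ be the largest absolute entry of $\delta$, and put

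$$V_i(b)=\sum_{j=1}^{m_i}(t_{i,j+1}-t_{ij})\,b(t_{ij})^{\mathrm T}\mathbf X_i(t_{ij})=\Phi_i^{\mathrm T}\delta .$$

Call $b$ *ordered* if the coefficients of its first component are nondecreasing. Fix $\beta_n\in\mathcal S$ with $\|\beta_n-\beta\|_\infty=O(J^{-\alpha})$ and a sequence $a_n\ll K^{-1}$. Let

$$\mathcal N=\{b\in\mathcal S:\|b\|=1,\ |b-\beta_n|_\infty\le a_n\}.$$

The estimator $(\widehat g,\widehat\beta)$ is any minimizer of

$$\sum_{i=1}^n\{Y_i-h(V_i(b))\}^2\quad\text{over }h\in\mathcal G\text{ and ordered }b\in\mathcal N.\tag{3}$$

Ma (2016) assumes that the minimizer lies within distance $a_n$ of $\beta_n$. We have put this localization into the definition.

The original theorem uses the tuning conditions

$$n^{1/(2\alpha+1)}\ll J\ll n^{1/3}/\log n,\qquad n^{1/(2\alpha+3)}\ll K\ll J\ll K^2,\qquad n\ll m^2J.\tag{4}$$

Let $\psi_i=g'(U_i)\{\Phi_i-E(\Phi_i\mid U_i)\}$ and $A=\sum_iE\psi_i\psi_i^{\mathrm T}$, and define $l_{k,t}$ by $b_k(t)=l_{k,t}^{\mathrm T}\delta$. The variance in that theorem, which presupposes that $A$ is invertible, is

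$$\sigma_{n,k}^2(t)=l_{k,t}^{\mathrm T}A^{-1}\Big[\sum_iE\{E(\varepsilon_i^2\mid U_i)\psi_i\psi_i^{\mathrm T}\}\Big]A^{-1}l_{k,t}.\tag{5}$$

Its two conclusions are

- **(M1)** $\sup_t|\widehat\beta_k(t)-\beta_k(t)|=O_p\{(J\log n/n)^{1/2}\}$;
- **(M2)** $\{\widehat\beta_k(t)-\beta_k(t)\}/\sigma_{n,k}(t)\to N(0,1)$ in distribution, for every $t$.

**Proposition 1** *Assume (A1) and (4), and let $A$ be invertible. If $\beta_k(t)\ne0$, then $J^{1/2}\sigma_{n,k}(t)\to\infty$. Consequently, if an estimator satisfies (M1), or satisfies $|\widehat\beta-\beta_n|_\infty\le a_n$ with probability tending to one, then*

$$\{\widehat\beta_k(t)-\beta_k(t)\}/\sigma_{n,k}(t)\to0\quad\text{in probability},$$

*and (M2) fails. If $\beta_k$ has no zero, this convergence is uniform in $t$.*

The proposition does not depend on how the estimator is defined or computed. When $\beta_k$ has no zero, it also shows that the band in Theorem 3 of Ma (2016) has limiting coverage one, whatever its nominal level.

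For the corrected results, put

$$\rho=\Big\{\frac{(J+K)\log n}{n}\Big\}^{1/2}+K^{-\alpha},\qquad \zeta=J^{-\alpha-1}+m^{-1},\qquad \eta=(K+\tau J^{-2})\tau\rho^2+\zeta .$$

We replace (4) by the second of the following conditions.

**(A3)** $\alpha\ge3$, and $\mu:\mathcal I\to L_2[0,1]^p$ is $\alpha$ times continuously differentiable. The density of $U$ is bounded away from zero and infinity on $\mathcal I$. Moreover, $E(\varepsilon^4\mid\mathbf X)\le C$ and $\min_t\beta_1'(t)>0$.

**(A4)** $(n\log n)^{1/2}\eta\to0$, $\ J\tau\rho\to0$, and $\tau\rho\ll a_n\ll K^{-1}$.

The condition on $\beta_1'$ is needed only for the ordering constraint, and can be dropped together with it.

Define $\omega_{k,t}\in\mathcal S_0$ and $\widetilde v\in\mathcal S_0$ by

$$\langle\omega_{k,t},v\rangle_H=v_k(t),\qquad \langle\widetilde v,v\rangle_H=\frac1n\sum_{i=1}^n\varepsilon_i\Psi_i(v)\qquad(v\in\mathcal S_0).$$

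Then $\widetilde v_k(t)=n^{-1}\sum_i\varepsilon_i\Psi_i(\omega_{k,t})$, whose variance is

$$\bar\sigma_{n,k}^2(t)=n^{-1}E\{\varepsilon^2\Psi(\omega_{k,t})^2\}.\tag{6}$$

In coordinates, (6) is a sandwich formula with the information matrix inverted on $\mathcal S_0$ only.

**Proposition 2** *Assume (A1)–(A4). With probability tending to one, (3) has a minimizer, and for every minimizer the $L_2$ projection $\widehat v$ of $\widehat\beta$ on $\mathcal S_0$ satisfies*

$$\|\widehat v\|_H\le C\rho,\qquad \|\widehat v-\widetilde v\|_H\le C\eta .$$

**Theorem 1** *Under (A1)–(A4), for $1\le k\le p$:*

(i) $\sup_t|\widehat\beta_k(t)-\beta_k(t)|=O_p\{\tau(J\log n/n)^{1/2}\}$;

(ii) *for every $t$, $\{\widehat\beta_k(t)-\beta_k(t)\}/\bar\sigma_{n,k}(t)\to N(0,1)$ in distribution;*

(iii) *for every $t$, $cJ^2n^{-1/2}\le\bar\sigma_{n,k}(t)\le C\tau(J/n)^{1/2}$.*

**Theorem 2** *Under (A1)–(A4), $\sup_{u\in\mathcal I}|\widehat g(u)-g(u)|=O_p\{(K^{1/2}+\tau)\rho\}$.*

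*Remark* Under (A4), $J$ grows at least as a power of $n$. Parts (ii) and (iii) therefore give $|\widehat\beta_k(t)-\beta_k(t)|/(J\log n/n)^{1/2}\to\infty$ in probability. Thus (M1) fails in every model covered by Theorem 1. By (i), the error is $o_p\{\min(a_n,J^{-1})\}$. Hence the localization and ordering constraints are inactive with probability tending to one, and $\widehat\beta$ is a local least-squares solution on the unit sphere.

Let $\xi_k$ be the centered Gaussian process with the same covariance as $\widetilde v_k/\bar\sigma_{n,k}$. For $0<\gamma<1$, let $Q_k(\gamma)$ be the $1-\gamma$ quantile of $\sup_t|\xi_k(t)|$.

**Theorem 3** *Under (A1)–(A4),*

$$P\{|\widehat\beta_k(t)-\beta_k(t)|\le Q_k(\gamma)\bar\sigma_{n,k}(t)\text{ for all }t\in[0,1]\}\to1-\gamma .$$

## 4 Example

Let $p=1$, $g(u)=u$ and $\beta(t)=(3/7)^{1/2}(1+t)$. Put $\varphi_0=1$ and $\varphi_l(t)=\sqrt2\cos(\pi lt)$ for $l\ge1$, and fix $\kappa>3/2$. Take the following independent variables: $\varepsilon\sim N(0,1)$, a uniform $U$ on $[0,1]$, a fair random sign, and an integer $L\ge0$ with $P(L=l)\propto(1+l)^{2-2\kappa}$. Set

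$$W=\pm(1+L)^{-1}\varphi_L,\qquad X=U\beta+W-\langle W,\beta\rangle\beta ,$$

and use equally spaced observation points with $m_i=n$. Then $\langle X,\beta\rangle=U$ and $\mu(u)=u\beta$, so (A1) and (A3) hold for any $\alpha\ge3$.

For $v\in\mathcal S_0$ we have $\Psi(v)=\langle W,v\rangle$, and

$$\|v\|_H^2=c\sum_l(1+l)^{-2\kappa}\langle v,\varphi_l\rangle^2,\qquad \sum_l\pi^2l^2\langle v,\varphi_l\rangle^2=\|v'\|^2\le CJ^2\|v\|^2 .$$

By the second relation, at least half of $\|v\|^2$ comes from frequencies $l\le CJ$. Hence $\tau\le CJ^\kappa$, and (A2) holds.

The matrix $A$ is invertible when $J\ll n$ and $n$ is large. Indeed, if $\delta^{\mathrm T}A\delta=0$, then the measure with masses $b(t_{1j})/n$ at the points $t_{1j}$, minus a multiple of $\beta(t)\,dt$, annihilates every $\varphi_l$. This signed measure is therefore zero. So $b$ vanishes at $q$ or more points of each knot interval, and $b=0$.

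Now take

$$\kappa=2,\qquad\alpha=q=4,\qquad J\asymp n^{1/8},\qquad K\asymp n^{1/9},\qquad a_n=n^{-1/6}.$$

Then (4) holds. Up to logarithmic factors, $\rho\asymp n^{-7/16}$, $\tau\rho=O(n^{-3/16})$ and $n^{1/2}\eta=O(n^{-1/72})$, so (A4) holds too. By Proposition 1, (M2) fails at every $t$. By Theorem 1, the error at every $t$ is of order at least $n^{-1/4}$, whereas (M1) asserts $n^{-7/16}(\log n)^{1/2}$.

Condition (A4) can also be met with $\alpha=3$. Take $\kappa=8/5$, $J\asymp n^{0.13}$, $K\asymp n^{1/7}$ and the same $a_n$.

*Remark* The example can be changed to satisfy the unit-variance clause of Ma's Condition (C1). Take a smooth nondecreasing $\beta$ of norm one that vanishes on $[0,1/2]$, and note that $E\|X\|^2<2$. Let $e_1,e_2,\dots$ be smooth orthonormal functions with disjoint supports in $[0,1/4]$. Let $f_1,f_2,\dots$ be an orthonormal basis of their orthogonal complement.

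Add to $X$ an independent term $\pm c_{L'}e_{L'}$, where $P(L'=l)=2^{-l}$. Choose $c_l$ so that the variances of $\langle X,e_l\rangle$ and $\langle X,f_l\rangle$ sum to two. A rotation of each pair $(e_l,f_l)$ then makes both variances one.

Every path is still Lipschitz, $EX(t)^2<\infty$ for each $t$, and $A$ remains invertible. If $\beta_n$ is a local quasi-interpolant, it vanishes on $[0,1/4]$ for large $n$, so the added term changes neither $U_i$ nor $V_i(\beta_n)$. The proof of Proposition 1 therefore applies to this model unchanged.

## 5 Discussion

The error in Ma (2016) enters in the proof of Lemma 2 there, where the Hessian is taken to be of order $n/J$ in every direction. Under (A1) and (4), each entry of $\Phi_i$ is $O(J^{-1})$. The whole trace of $A$ is thus $O(n/J)$, and its average eigenvalue is $O(n/J^2)$. Separately, $A$ is almost singular in the direction of $\beta$, which inflates (5). The factor $\tau$ corrects the first problem, and restriction to $\mathcal S_0$ corrects the second.

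Our positive results do not cover the whole range (4). They also exclude $\alpha=2$, for which (A4) is incompatible with the bound $\tau\ge cJ^{3/2}$ of Lemma 1. As in the original theorems, the estimator is localized, and the variance and critical value are population quantities. We do not treat their estimation or the convergence of an algorithm for (3).

## Appendix

*Proof of Proposition 1* Let $\delta_n$ be the coefficient vector of $\beta_n$. By (A1), $\Phi_i^{\mathrm T}\delta_n=U_i+O(J^{-\alpha}+m^{-1})$ with a nonrandom bound. Conditional centering removes $U_i$, so (4) gives

$$\delta_n^{\mathrm T}A\delta_n\le Cn(J^{-\alpha}+m^{-1})^2=o(J).$$

The middle matrix in (5) is at least $cA$. By the Cauchy–Schwarz inequality,

$$\sigma_{n,k}^2(t)\ge c\,l_{k,t}^{\mathrm T}A^{-1}l_{k,t}\ge c\,\frac{(l_{k,t}^{\mathrm T}\delta_n)^2}{\delta_n^{\mathrm T}A\delta_n}.$$

Since $l_{k,t}^{\mathrm T}\delta_n\to\beta_k(t)$ uniformly, $J\sigma_{n,k}^2(t)\to\infty$, uniformly on any set where $|\beta_k|$ is bounded away from zero. Finally, (4) makes both $(J\log n/n)^{1/2}$ and $a_n+J^{-\alpha}$ of order $o(J^{-1/2})$. □

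From now on we assume (A1)–(A4) and take $n$ large. Since $\tau\ge c$ and $\rho\ge n^{-1/2}$, Condition (A4) gives

$$(J+K)\tau\rho\to0,\qquad\zeta\ll\rho,\qquad J^3+K^3+\tau^2\ll n .$$

We write $\mathbb P_nf=n^{-1}\sum_if_i$, $\|f\|_n^2=\mathbb P_nf^2$ and $\|f\|_*^2=\mathbb P_n(1+\varepsilon^2)f^2$. The norm of $L_2(\mathcal I)$ is $\|\cdot\|_2$.

We use three standard facts about a spline space of dimension $N$ with bounded mesh ratio. See de Boor (2001) and DeVore and Lorentz (1993) for the first two, and de Boor (1976) for the third.

- **(S1)** There is a quasi-interpolant $\Pi$ with $\|f-\Pi f\|_\infty+N^{-1}\|(f-\Pi f)'\|_\infty\le CN^{-j}\|f^{(j)}\|_\infty$ for $1\le j\le q$.
- **(S2)** On each knot interval $I$, a spline $s$ satisfies $\sup_I(|s|+N^{-1}|s'|)\le CN^{1/2}\|s\|_{L_2(I)}$. Each B-spline coefficient of $s$ is bounded by $C$ times the supremum of $|s|$ over the support of that B-spline.
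- **(S3)** The $L_2$ projection on the space is bounded in the supremum norm, uniformly in $N$.

For $\mathcal G$ we apply these facts on the $K^{-1}$-neighborhood of $\mathcal I$. This only lengthens the two end intervals by a bounded factor.

Let $P_{\mathcal S}$ be the $L_2$ projection on $\mathcal S$, and put $b^0=P_{\mathcal S}\beta/\|P_{\mathcal S}\beta\|$. Then $\mathcal S_0$ is the orthogonal complement of $b^0$ in $\mathcal S$. We have $1-\|P_{\mathcal S}\beta\|=O(J^{-2\alpha})$ and $\langle\mathbf X,\beta-P_{\mathcal S}\beta\rangle=\langle\mathbf X-P_{\mathcal S}\mathbf X,\beta-P_{\mathcal S}\beta\rangle$. Hence (S1)–(S3) and $\langle\widetilde{\mathbf X},\beta\rangle=0$ give

$$\|b^0-\beta\|_\infty\le CJ^{-\alpha},\quad\|(b^0)'\|_\infty\le C,\quad|\langle\mathbf X,b^0-\beta\rangle|+|\langle\widetilde{\mathbf X},b^0\rangle|\le CJ^{-\alpha-1}.\tag{7}$$

The error of a Riemann sum is at most the mesh times the total variation, so

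$$|V_i(b)-\langle\mathbf X_i,b\rangle|\le Cm^{-1}(\|b\|+\|b'\|).\tag{8}$$

We also note that

$$b\in\mathcal S\text{ is ordered whenever }\|b-\beta\|_\infty=o(J^{-1}).\tag{9}$$

Indeed, (S1) and (S2) give $\|b_1'-\beta_1'\|_\infty=o(1)$. Applying the coefficient bound in (S2) to $b_1'$ minus a constant shows that each coefficient of $b_1'$ is within $o(1)$ of a value of $\beta_1'$, and hence is positive. These coefficients are positive multiples of the successive differences of the coefficients of $b_1$.

**Lemma 1** *For all $k$ and $t$, $cJ^2\le\|\omega_{k,t}\|_H\le CJ^{1/2}\tau$. In particular, $\tau\ge cJ^{3/2}$.*

*Proof* We have $\|\omega_{k,t}\|_H=\sup_{0\neq v\in\mathcal S_0}|v_k(t)|/\|v\|_H$, so the upper bound follows from (S2) and (2).

For the lower bound, choose a B-spline $B_r$ with $B_r(t)\ge1/q$ and an index $r'=r\pm q$, so that $B_{r'}(t)=0$. Let $f\in\mathcal S$ have $k$th component $B_r-(\int B_r/\int B_{r'})B_{r'}$ and all other components zero. Then $f$ is bounded, has integral zero, and is supported in an interval of length $O(J^{-1})$. Since $\mathbf X$ and $b^0$ are Lipschitz, $|\langle f,\mathbf X\rangle|+|\langle f,b^0\rangle|\le CJ^{-2}$. Thus $v=f-\langle f,b^0\rangle b^0\in\mathcal S_0$ satisfies $v_k(t)\ge1/(2q)$ and $\|v\|_H\le CJ^{-2}$. □

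**Lemma 2** *Let $\chi_1,\dots,\chi_n$ be independent centered processes indexed by a nonrandom set $\Theta\subset\{\theta\in\mathbb R^D:|\theta|\le n^C\}$, where $D\le n$. Suppose that the supremum of $|\chi_i|$ and its Lipschitz constant on $\Theta$ are at most $n^C(1+|\varepsilon_i|)$. Put*

$$T(\theta)=[\mathbb P_n\{\chi(\theta)^2+E\chi(\theta)^2\}]^{1/2}+n^{-1}.$$

*With probability tending to one, $|\mathbb P_n\chi(\theta)|\le C'(D\log n/n)^{1/2}T(\theta)$ for all $\theta\in\Theta$.*

*Proof* The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and independence give $E\exp(n\lambda\mathbb P_n\chi-n\lambda^2T^2/2)\le1$ for all real $\lambda$. So, for fixed $\theta$ and $\lambda>0$, with probability at least $1-2e^{-x}$,

$$|\mathbb P_n\chi|\le\lambda T^2/2+x/(n\lambda).$$

Take a union bound over $\lambda=2^j$, $|j|\le n$, and over an $n^{-C_1}$-net of $\Theta$. The net has at most $n^{C_2D}$ points, so $x=C_3D\log n$ suffices.

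The event $\mathbb P_n\varepsilon^2\le n$ has probability tending to one. On it, $T$ lies between $n^{-1}$ and a fixed power of $n$, so one of these $\lambda$ is within a factor of two of $(x/n)^{1/2}/T$. This proves the bound on the net. On the same event, the Lipschitz constants of $\mathbb P_n\chi$ and $T$ are at most a fixed power of $n$. For large $C_1$ the bound therefore extends to $\Theta$. □

We use Lemma 2 in two ways, both with $D\le C(J+K)$. For families of functions $f_i$ of $\mathbf X_i$, conditioning on the predictors gives

$$|\mathbb P_n\varepsilon f|\le C\rho(\|f\|_*+n^{-1}).\tag{10}$$

For families of functions $w$ of $U$, we condition on the indices. Since $E\{\Psi(v)\mid U\}=0$ and $|\Psi(v)|\le C\tau\|v\|_H$, we get

$$|\mathbb P_nw\Psi(v)|\le C\tau\rho(\|w\|_n+n^{-1})\|v\|_H\qquad(v\in\mathcal S_0).\tag{11}$$

Every family used below is built from splines of $L_2$ norm at most $n$ and their first derivatives, and is indexed by the spline coefficients. The bounds required in Lemma 2 hold by (S2), because $q\ge3$.

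For a function $f$ on $\mathbb R$, put $f_i^\#=\sup\{|f(y)|:|y-U_i|\le K^{-1}\}$.

**Lemma 3** *With probability tending to one, for all $v,v'\in\mathcal S_0$ and $s\in\mathcal G$,*

$$|\mathbb P_n\Psi(v)\Psi(v')-\langle v,v'\rangle_H|\le\tau\rho\|v\|_H\|v'\|_H,\qquad\|\langle\widetilde{\mathbf X},v\rangle\|_*\le C\|v\|_H,$$

$$\|s(U)\|_n\ge c\|s\|_2,\qquad\|s^\#\|_*+K^{-1}\|(s')^\#\|_*\le C\|s\|_2 .$$

*Proof* For independent copies of a random vector $Z$, the expected squared Frobenius norm of $\mathbb P_nZZ^{\mathrm T}-EZZ^{\mathrm T}$ is at most $E|Z|^4/n$.

Let $Z$ list the values of $\Psi(\cdot)$, or of $(1+\varepsilon^2)^{1/2}\langle\widetilde{\mathbf X},\cdot\rangle$, on an $H$-orthonormal basis of $\mathcal S_0$. Apart from the factor involving $\varepsilon$, we have $|Z|\le C\tau$ and, by (A2), $E|Z|^2\le CJ$. Thus $E|Z|^4/n\le C\tau^2J/n=o(\tau^2\rho^2)$, which proves the first line.

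Next let $Z$ list the values at $U$ of an $L_2$-orthonormal basis of $\mathcal G$. Then $|Z|^2\le CK$ and $K^2/n\to0$, so the lower bound on the density gives the third inequality.

Finally, by Chebyshev's inequality, $\mathbb P_n(1+\varepsilon^2)1(U\in I)\le C/K$ for all knot intervals $I$, except on an event of probability $O(K^2/n)$. Squaring (S2) and summing over the intervals gives the last inequality. □

We now decompose the fitted values. By Lemma 1, $J^{-\alpha}\le J\zeta\le C\tau\rho\ll a_n$. Hence $b^0\in\mathcal N$, and $b^0$ is ordered by (9). Every $b\in\mathcal N$ can be written as

$$b=b[v]:=(1-\|v\|^2)^{1/2}b^0+v,\qquad v\in\mathcal S_0,\quad\|b-b^0\|\le2\|v\|\le Ca_n .$$

Extend $g$ and $\mu$ to $\mathbb R$ so that they and their derivatives up to order $\alpha$ are bounded and continuous. Define

$$M_b(u)=u+\langle\mu(u),b-b^0\rangle,\qquad g_b=g\circ M_b^{-1}.$$

Since $M_b'=1+O(\|v\|)$, the inverse exists, and the derivatives of $g_b$ up to order $\alpha$ are bounded uniformly in $b$. For $h\in\mathcal G$, abbreviate $V=V(b)$ and $M=M_b(U)$, and put

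$$r=h-g_b,\qquad F=h(V)-g(U),\qquad w=h(M)-g(U)=r(M),$$

$$z=\|v\|_H+\|h-\Pi g_b\|_2+\rho,\qquad\Delta=\|v\|+\zeta .$$

Note that $w$ is a function of $U$, and that $K\Delta\to0$ uniformly on $\mathcal N$.

**Lemma 4** *With probability tending to one, for all $b\in\mathcal N$ and all $h\in\mathcal G$ with $\|h\|_2\le n$,*

$$F=\Psi(v)+w+R,\qquad\|w\|_*\le Cz,\qquad\|R\|_*\le C(K\Delta+\zeta/\rho)z,$$

*and $cz-C\rho\le\|F\|_n\le\|F\|_*\le Cz$.*

*Proof* By (7), (8) and $\|v'\|\le CJ\|v\|$,

$$V=M+\langle\widetilde{\mathbf X},v\rangle+e,\qquad|e|\le C\zeta(1+J\|v\|)\le C\min(\Delta,\zeta z/\rho).$$

The last step uses $J\zeta\to0$, $\|v\|\le\tau z$ and $J\tau\rho\to0$. With Lemma 3, this gives

$$|V-M|+|M-U|\le C\Delta,\qquad\|V-M\|_*\le Cz.\tag{12}$$

Let $s=h-\Pi g_b$, so that $r=s+(\Pi g_b-g_b)$. Lemma 3 and (S1) give

$$\|r^\#\|_*+K^{-1}\|(r')^\#\|_*\le Cz,\tag{13}$$

and in particular $\|w\|_*\le Cz$. Since $g_b'(M)=g'(U)/M_b'(U)$, we also have

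$$|g_b'(y)-g'(U)|\le C\Delta\quad\text{for }y\text{ between }M\text{ and }V.\tag{14}$$

By the mean value theorem, for some such $y$,

$$R=h(V)-h(M)-\Psi(v)=\{r'(y)+g_b'(y)-g'(U)\}(V-M)+g'(U)e .$$

The bound on $R$ follows from (12)–(14). Thus $\|R\|_*=o(z)$ uniformly, and $\|F\|_*\le Cz$.

For the lower bound, Lemma 3 gives $\|\Psi(v)\|_n\ge c\|v\|_H$ and

$$\|w\|_n\ge\|s(U)\|_n-C\Delta\|(s')^\#\|_n-CK^{-\alpha}\ge c\|s\|_2-C\rho .$$

By (11), $|\mathbb P_nw\Psi(v)|\le C\tau\rho z^2=o(z^2)$. Expanding the square gives $\|\Psi(v)+w\|_n\ge cz-C\rho$, and $R$ is absorbed by decreasing $c$. □

*Proof of Proposition 2* All statements below hold on an event whose probability tends to one. By (12) and Lemma 3, for every $h\in\mathcal G$ and $b\in\mathcal N$,

$$\|h(V)\|_n\ge\|h(U)\|_n-CK\Delta\|h\|_2\ge c\|h\|_2 .$$

The ordered part of $\mathcal N$ is compact and nonempty, so a minimizer exists. Comparison with $h=0$ gives $\|\widehat g\|_2\le C\|Y\|_n\le n$. From now on, the notation of Lemma 4 refers to $(h,b)=(\widehat g,\widehat\beta)$.

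*Step 1: the preliminary rate.* Let $F_0$ be the value of $F$ at $(\Pi g,b^0)$, where the corresponding $z$ equals $\rho$. Minimality, (10) and Lemma 4 give

$$(cz-C\rho)_+^2\le\|F\|_n^2\le\|F_0\|_n^2+2\mathbb P_n\varepsilon(F-F_0)\le C\rho z .$$

Therefore

$$z\le C\rho,\qquad\Delta\le C\tau\rho,\qquad\|F\|_*+\|w\|_*\le C\rho,\qquad\|R\|_*\le C\eta.\tag{15}$$

This proves the first assertion.

*Step 2: the linear representation.* Put $d=\widetilde v-\widehat v$, and assume $d\ne0$, since otherwise there is nothing to prove. We first check that moving in the direction $d$ is feasible.

By (S2), each of the $pJ$ coefficients of $\widetilde v$ equals $\mathbb P_n\varepsilon\Psi(\omega)$ for a nonrandom $\omega\in\mathcal S_0$ with $\|\omega\|_H\le CJ^{1/2}\tau$. Apply Lemma 2 conditionally on the predictors, with $D=1$ and $\Theta=\{1,\dots,pJ\}$. Together with Lemma 3, it gives

$$|\widetilde v|_\infty\le C\tau(J\log n/n)^{1/2}\le C\tau\rho.\tag{16}$$

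Hence $|b[\widetilde v]-\beta_n|_\infty=o(a_n)$, and $b[\widetilde v]$ is ordered by (9). The function $(1-\|v\|^2)^{1/2}$ is concave and has bounded second derivative near zero. So, for $0\le\theta\le1$,

$$b[\widehat v+\theta d]=(1-\theta)\widehat\beta+\theta\,b[\widetilde v]+c_\theta b^0,\qquad0\le c_\theta\le C\theta a_n^2 .$$

This spline is ordered, being a nonnegative combination of ordered splines. Its coefficient distance from $\beta_n$ is at most $(1-\theta)a_n+\theta\,o(a_n)$, so it lies in $\mathcal N$.

The derivative of this path at $\theta=0$ is $\dot b=d+\dot c\,b^0$, where $|\dot c|\le\|d\|$. Put $\nu=\langle\mu\circ M_b^{-1},\dot b\rangle$ and $\phi=g_b'\nu$. These functions and their derivatives up to order $\alpha-1$ are bounded by $C\|d\|$. By (7) and (8),

$$V(\dot b)=\nu(M)+\langle\widetilde{\mathbf X},d\rangle+\dot e,\qquad|\dot e|\le CJ\zeta\|d\|,\qquad|V(\dot b)|\le C\|d\| .$$

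Move the link at the same time, along $\widehat g-\theta\,\Pi\phi$. The derivative of the fitted values at $\theta=0$ is

$$\widehat g'(V)V(\dot b)-(\Pi\phi)(V)=\Psi(d)+\dot R,\tag{17}$$

where

$$\begin{aligned}\dot R={}&r'(V)V(\dot b)+g_b'(V)\dot e+\{g_b'(V)-g'(U)\}\langle\widetilde{\mathbf X},d\rangle\\&+g_b'(V)\{\nu(M)-\nu(V)\}+(\phi-\Pi\phi)(V).\end{aligned}$$

By (12)–(15), Lemma 3 and (S1), the $\|\cdot\|_*$ norms of these five terms are at most constant multiples of

$$K\rho\|d\|,\qquad J\zeta\|d\|,\qquad\tau\rho\|d\|_H,\qquad\rho\|d\|,\qquad K^{1-\alpha}\|d\|,$$

respectively. Since $\|d\|\le\tau\|d\|_H$ and $J\tau\rho\to0$, we obtain $\rho\|\dot R\|_*\le C\eta\|d\|_H$.

By (17), $\dot R/\|d\|_H$ belongs to the family $h'(V(b))V(\bar b)-\bar h(V(b))-\Psi(\bar v)$, where $b\in\mathcal N$ and the splines $h,\bar h,\bar b,\bar v$ have norm at most $n$. Applying (10) to this family, and the Cauchy–Schwarz inequality to $F\dot R$, gives

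$$|\mathbb P_n(\varepsilon-F)\dot R|\le C\eta\|d\|_H .$$

The right derivative of the criterion along the path is nonnegative. Hence

$$\begin{aligned}0&\ge\mathbb P_n(\varepsilon-F)\{\Psi(d)+\dot R\}\\&=\mathbb P_n\{\varepsilon-\Psi(\widehat v)\}\Psi(d)-\mathbb P_n(w+R)\Psi(d)+\mathbb P_n(\varepsilon-F)\dot R .\end{aligned}$$

By the definition of $\widetilde v$ and Lemma 3, the first term is $\|d\|_H^2+O(\tau\rho^2\|d\|_H)$. By (11), (15) and Lemma 3, the second is $O(\eta\|d\|_H)$. The third was bounded above. Thus $\|d\|_H^2\le C\eta\|d\|_H$. □

*Proof of Theorem 1* By (A1), $\bar\sigma_{n,k}(t)$ lies between constant multiples of $n^{-1/2}\|\omega_{k,t}\|_H$. So (iii) follows from Lemma 1. Next,

$$\widehat\beta-\beta-\widetilde v=(\widehat v-\widetilde v)+\{(1-\|\widehat v\|^2)^{1/2}-1\}b^0+(b^0-\beta).$$

By Proposition 2 and (7), the $k$th component of the right side at $t$ is at most $C(\eta\|\omega_{k,t}\|_H+\tau^2\rho^2+J^{-\alpha})$ in absolute value. Moreover, $\tau^2\rho^2+J^{-\alpha}\le J^2\eta\le C\eta\|\omega_{k,t}\|_H$. Hence

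$$\sup_t\frac{|\widehat\beta_k(t)-\beta_k(t)-\widetilde v_k(t)|}{\bar\sigma_{n,k}(t)}=O_p(n^{1/2}\eta)=o_p\{(\log n)^{-1/2}\}.\tag{18}$$

Together with (16) and (iii), this proves (i).

Since $|\Psi(\omega_{k,t})|\le C\tau\|\omega_{k,t}\|_H$, the third-moment Lyapunov ratio of $\widetilde v_k(t)$ is $O(\tau n^{-1/2})=o(1)$. Lyapunov's central limit theorem and (18) give (ii). □

*Proof of Theorem 2* With $b=\widehat\beta$, write

$$\widehat g-g=(\widehat g-\Pi g_b)+(\Pi g_b-g_b)+(g_b-g).$$

By (15), (S1) and (S2), the three terms are uniformly bounded by $CK^{1/2}\rho$, $CK^{-\alpha}$ and $C\|\widehat v\|\le C\tau\rho$, respectively. □

*Proof of Theorem 3* We use two general results.

- Bentkus (2003): let $Z_1,\dots,Z_n$ be independent copies of a centered vector $Z\in\mathbb R^D$ with identity covariance, and let $G$ be standard normal in $\mathbb R^D$. For every convex Borel set $B$,
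$$\Big|P\Big(n^{-1/2}\sum_iZ_i\in B\Big)-P(G\in B)\Big|\le CD^{1/4}n^{-1/2}E|Z|^3 .$$
- Chernozhukov et al. (2014, Corollary 2.1): for a separable, almost surely bounded, centered Gaussian process $\xi$ with unit variances, and all $x\in\mathbb R$ and $y\ge0$,
$$P(|\sup|\xi|-x|\le y)\le4y(E\sup|\xi|+1).$$

Choose a basis of $\mathcal S_0$ that is orthonormal for $E\{\varepsilon^2\Psi(v)\Psi(v')\}$, and let $Z$ list the values of $\varepsilon\Psi(\cdot)$ on it. Then $D=pJ-1$, $Z$ has identity covariance, and $E|Z|^3\le C\tau J$, as in Lemma 3. Let $a(t)$ be the coordinate vector of $\omega_{k,t}$, scaled to length one. Then

$$\widetilde v_k(t)/\bar\sigma_{n,k}(t)=a(t)^{\mathrm T}n^{-1/2}\sum_iZ_i,$$

and we may take $\xi_k(t)=a(t)^{\mathrm T}G$.

The sets $\{y:\sup_t|a(t)^{\mathrm T}y|\le x\}$ are closed and convex. So the distribution functions of $\sup_t|\widetilde v_k/\bar\sigma_{n,k}|$ and $\sup_t|\xi_k|$ differ by at most $C\tau J^{5/4}n^{-1/2}\le CJ\tau\rho\to0$.

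On each knot interval, $a(t)$ stays in a subspace of dimension at most $q$. The supremum of $|\xi_k|$ over that interval is therefore bounded by the length of a standard normal vector of dimension at most $q$. There are at most $J$ intervals, so $E\sup_t|\xi_k|\le C(\log n)^{1/2}$.

By anti-concentration, $\sup_t|\xi_k|$ has a continuous distribution, and the remainder in (18) changes the coverage probability by $o(1)$. □
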